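# A SHORT CONVERGENCE PROOF FOR A NONMONOTONE MULTIOBJECTIVE PROJECTED GRADIENT METHOD UNDER A SHARP PARAMETER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Jolaoso, Shehu and Yao stated that, for continuously differentiable objectives on a closed convex set, all accumulation points of their nonmonotone projected gradient method are Pareto stationary. We give a short, self-contained proof under one condition linking the step parameters $\beta_k$ and the averaging parameters $\theta_k$. The condition holds whenever $\sup_k\theta_k<1$, and also whenever $\beta_k=O(1/k)$. It cannot be weakened: for every choice of parameter sequences that violates it, we construct a smooth problem with a nonstationary accumulation point. Thus the original statement is false in its full generality, and our proof covers exactly the parameter sequences for which it is true.

**Keywords.** Multiobjective optimization; Projected gradient method; Nonmonotone line search; Pareto stationarity; Counterexample.

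## 1. INTRODUCTION

A multiobjective optimization problem asks for a compromise between several objectives that rarely share a minimizer. Descent methods look for such a compromise by moving in directions that improve all objectives to first order. Basic examples are the steepest descent method of Fliege and Svaiter [1] and the projected gradient method of Graña Drummond and Iusem [2].

These methods decrease every objective at every step. Nonmonotone line searches relax this demand by comparing the trial value with a maximum of recent values, as in Grippo et al. [3], or with an average of past values, as in Zhang and Hager [4]. Multiobjective versions were studied by Mita et al. [5] and by Fazzio and Schuverdt [6]. More recently, De Marchi [7] analyzed the averaged rule for proximal gradient methods, with averaging weights and initial trial steps bounded away from zero. Pinheiro and Grapiglia [8] obtained multiobjective complexity bounds under Hölder continuity of the gradients.

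Zhao and Yao [9] combined the averaged rule with normalized directions whose lengths are controlled by a prescribed sequence $\beta_k\to0$. Zhao, Jolaoso, Shehu and Yao [10] then studied this method without convexity. Their main result, [10, Theorem 4.1], asserts that every accumulation point is Pareto stationary, for arbitrary averaging parameters $\theta_k\in[0,\theta_{\max}]$ with $\theta_{\max}\le1$. We know of no proof other than the one given there.

That assertion cannot be proved as printed, because it fails for $\theta_k\equiv1$ and $\beta_k=(k+1)^{-2/3}$. In this paper, we prove it under condition (A) of Section 3, and we show that it is false whenever (A) fails. Condition (A) is automatic if $\theta_{\max}<1$. It also holds for arbitrary $\theta_k\in[0,1]$ if $\beta_k=1/(k+1)$, which is the setting of the experiments in [10]. As in [10], the objectives are only continuously differentiable, and neither the iterates nor the objectives are assumed to be bounded.

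The proof rests on one observation. Each close visit to a nonstationary point pushes the objective values down by a fixed amount, and they stay down long enough to lower their running average by a fixed amount. This is impossible, since the average converges. The argument dispenses with the subdifferential calculus, the multipliers, the distance inequality and the case distinction used in [10]. It does not need $\sum\beta_k^2<\infty$ either.

Several ingredients come from earlier work. The monotonicity of the averages is due to Zhang and Hager [4], whose scalar theory already distinguishes $\theta_{\max}<1$ from $\theta_{\max}=1$. Charging a fixed decrease to each passage through a nonstationary region is classical; see Bertsekas and Tsitsiklis [11]. Measuring time by sums of step sizes is familiar from stochastic approximation [12]. Testing the subproblem with a short feasible direction, to show that the unit step is accepted, is adapted from case (b) of the proof in [10]. Our counterexample uses the standard device of fitting a function to prescribed iterates, as in [13]. Other failures of diminishing steps appear in [14] for nonsmooth functions and in [15] for divergent iterates.

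Section 2 fixes the notation, and Section 3 describes the algorithm and its elementary properties. The convergence theorem is proved in Section 4 and its converse in Section 5. Section 6 concludes the paper.

## 2. PRELIMINARIES

For $y,y'\in\mathbb R^m$, we write $y\preceq y'$ if $y_i\le y_i'$ for all $i$, and $y\prec y'$ if all these inequalities are strict. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $F=(f_1,\dots,f_m)^\top$ be continuously differentiable on $C$, with Jacobian $J_F$. We consider the problem
$$\min_{x\in C}F(x).$$

For $x,z\in C$ and $v\in\mathbb R^n$, put
$$h(x,v)=\max_i\langle\nabla f_i(x),v\rangle,\qquad \eta(x)=\max_i\|\nabla f_i(x)\|,$$
$$\psi(x,z)=h(x,z-x)+\tfrac12\eta(x)\|z-x\|^2.$$
These functions are continuous. Moreover, $h(x,\cdot)$ is convex and positively homogeneous, and $|h(x,v)|\le\eta(x)\|v\|$.

A point $x^*\in C$ is *weakly Pareto optimal* if no $z\in C$ satisfies $F(z)\prec F(x^*)$. It is *Pareto stationary* if $h(x^*,z-x^*)\ge0$ for all $z\in C$. If $x^*$ is not Pareto stationary, then
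$$\psi(x^*,z)<0\quad\text{for some }z\in C.\tag{2.1}$$
Indeed, take $z'\in C$ with $h(x^*,z'-x^*)<0$, and let $z=x^*+\lambda(z'-x^*)$ with $\lambda>0$ small.

## 3. THE ALGORITHM

Throughout the paper, the step parameters satisfy
$$\beta_k>0,\qquad\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty.\tag{3.1}$$
In [10], it is also required that $\sum\beta_k^2<\infty$. The following is [10, Algorithm 3.1].

**Algorithm 3.1.**

**Step 1.** Fix $\sigma\in(0,1)$, $0\le\theta_{\min}\le\theta_{\max}\le1$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2.** Stop if some $\nabla f_i(x_k)$ vanishes. Otherwise, let $\eta_k=\eta(x_k)$, and let $v_k$ minimize
$$\varphi_k(v)=\frac{\beta_k}{\eta_k}h(x_k,v)+\frac{\|v\|^2}{2}$$
over $C-x_k$. Stop if $v_k=0$.

**Step 3.** Put $x_{k+1}=x_k+\gamma_kv_k$, where $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x_k+\gamma v_k)\preceq C_k+\sigma\gamma J_F(x_k)v_k.\tag{3.2}$$

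**Step 4.** Pick $\theta_k\in[\theta_{\min},\theta_{\max}]$, and put
$$Q_{k+1}=\theta_kQ_k+1,\qquad C_{k+1}=C_k-\frac{C_k-F(x_{k+1})}{Q_{k+1}}.\tag{3.3}$$
Increase $k$ by one and return to Step 2.

If the algorithm stops, then $x_k$ is Pareto stationary. Otherwise, no gradient would vanish, and $\varphi_k$ would be negative at a short feasible descent direction. We therefore consider only infinite sequences of iterates.

**Lemma 3.1.** *The line search terminates and the iterates lie in $C$. Moreover, for every $k$:*

(i) *$h(x_k,v_k)<0$ and $\|v_k\|\le2\beta_k$;*

(ii) *if $\beta_k\le1$, then $h(x_k,v_k)\le\beta_k\psi(x_k,z)$ for all $z\in C$;*

(iii) *$F(x_k)\preceq C_k$ and $C_{k+1}\preceq C_k$.*

*Proof.* We argue by induction. Suppose that $x_k\in C$ and $F(x_k)\preceq C_k$, as is the case for $k=0$. The inequality $\varphi_k(v_k)\le\varphi_k(0)=0$ gives
$$0<\tfrac12\|v_k\|^2\le-\frac{\beta_k}{\eta_k}h(x_k,v_k)\le\beta_k\|v_k\|,$$
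which proves (i). If $\beta_k\le1$, then $\beta_k(z-x_k)\in C-x_k$, and (ii) follows from
$$\frac{\beta_k}{\eta_k}h(x_k,v_k)\le\varphi_k(v_k)\le\varphi_k\big(\beta_k(z-x_k)\big)=\frac{\beta_k^2}{\eta_k}\psi(x_k,z).$$
Since $J_F(x_k)v_k\prec0$, $\sigma<1$ and $F(x_k)\preceq C_k$, inequality (3.2) holds for all small $\gamma>0$. Thus $x_{k+1}$ is defined, lies in $C$, and satisfies $F(x_{k+1})\preceq C_k$. As $Q_{k+1}\ge1$, formula (3.3) yields $F(x_{k+1})\preceq C_{k+1}\preceq C_k$. ∎

Put $t_k=\beta_0+\dots+\beta_{k-1}$, with $t_0=0$, and regard $t_k$ as the time of iteration $k$. By (3.3), the value $F(x_k)$ enters the average with weight $1/Q_k$. Our condition says that long time intervals carry a definite weight.

**Condition (A).** *There exist $T,\delta>0$ and $N\in\mathbb N$ such that*
$$\sum_{k=p+1}^{q}\frac1{Q_k}\ge\delta\qquad\text{whenever }p\ge N\text{ and }t_q-t_p\ge T.$$

**Remark 3.1.** If $\beta_kQ_{k+1}\le M$ for all $k$, then the sum above is at least $(t_q-t_p)/M$, so (A) holds. This covers two cases:

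- $\theta_{\max}<1$ with arbitrary $\beta_k$ satisfying (3.1), since then $Q_k\le1/(1-\theta_{\max})$;
- $\beta_k=O(1/k)$ with arbitrary $\theta_k\in[0,1]$, since always $Q_k\le k+1$.

On the other hand, (A) fails if $\beta_kQ_{k+1}\to\infty$. Indeed, if $q$ is the first index with $t_q-t_p\ge T$, then the sum is $o(t_q-t_p)=o(1)$ as $p\to\infty$. An example is $\theta_k\equiv1$, $\beta_k=(k+1)^{-2/3}$, a choice admitted in [10].

## 4. CONVERGENCE ANALYSIS

**Theorem 4.1.** *Assume (3.1) and (A). Then all accumulation points of the sequence generated by Algorithm 3.1 are Pareto stationary.*

*Proof.* Suppose that an accumulation point $x^*\in C$ is not Pareto stationary. By (2.1), the continuity of $\psi$ and Lemma 3.1(ii), there are $a,r>0$ such that, for all large $k$,
$$\|x_k-x^*\|\le3r\quad\Longrightarrow\quad h(x_k,v_k)\le-a\beta_k.\tag{4.1}$$
Let $p$ run through large indices along which $x_p\to x^*$. Let $q$ be the first index with $t_q\ge t_p+r$, and let $s$ be the first with $t_s\ge t_q+T$. By (3.1), these indices exist and $t_s-t_p\to r+T$.

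Since $\|v_k\|\le2\beta_k$, the segments $[x_k,x_k+v_k]$ with $p\le k<s$ lie in a compact subset of $C$ that does not depend on $p$. The gradients are uniformly continuous on this set, and $\beta_k\to0$. Hence the mean value theorem provides numbers $0\le\varepsilon_p\to0$ such that, for all $i$, all $\gamma\in[0,1]$ and $p\le k<s$,
$$f_i(x_k+\gamma v_k)\le f_i(x_k)+\gamma\langle\nabla f_i(x_k),v_k\rangle+\varepsilon_p\beta_k.\tag{4.2}$$

For $p\le k<q$, we have $\|x_k-x^*\|\le\|x_p-x^*\|+2r\le3r$, so (4.1) applies. Once $\varepsilon_p\le(1-\sigma)a$, it follows from (4.1), (4.2) and $F(x_k)\preceq C_k$ that $\gamma=1$ satisfies (3.2). Thus $\gamma_k=1$ for these $k$.

Now sum (4.2) with $\gamma=\gamma_k$. The linear term is at most $-a\beta_k$ before index $q$, and it is negative from then on. For large $p$ and all $i$, we obtain
$$f_i(x_k)\le f_i(x_p)-ar+\varepsilon_p(t_s-t_p)\le f_i(x^*)-\frac{ar}2\qquad(q\le k\le s).\tag{4.3}$$

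Let $c_k$ be the first component of $C_k$. By Lemma 3.1(iii), $\{c_k\}$ is nonincreasing and $c_p\ge f_1(x_p)\to f_1(x^*)$. So $c_k\ge f_1(x^*)$ for all $k$, and $\{c_k\}$ converges. However, (3.3), (4.3) and (A) give
$$c_q-c_s=\sum_{k=q+1}^{s}\frac{c_{k-1}-f_1(x_k)}{Q_k}\ge\frac{ar\delta}{2}$$
for arbitrarily large $q$. This is a contradiction. ∎

Condition (A) was used only in the last line. It can therefore be traded for an assumption on the objectives.

**Corollary 4.1.** *Assume (3.1). Let $\{x_k\}$ be generated either by Algorithm 3.1 with arbitrary $\theta_k\in[0,1]$, or by its variant without line search ($\gamma_k\equiv1$). Suppose that, for some $i$, one of the following holds:*

(a) *$\{f_i(x_k)\}$ converges;*

(b) *$\sum\beta_k^2<\infty$ and $\nabla f_i$ is Lipschitz continuous on the convex hull of the iterates.*

*Then all accumulation points of $\{x_k\}$ are Pareto stationary.*

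*Proof.* Let $x^*$ be a nonstationary accumulation point. The derivation of (4.3), with $T=1$, applies to both methods. It shows that $\liminf_kf_i(x_k)<f_i(x^*)$, which contradicts (a).

Under (b), with Lipschitz constant $L$, Lemma 3.1(i) gives $f_i(x_{k+1})\le f_i(x_k)+2L\beta_k^2$. Hence $f_i(x_k)+2L\sum_{l\ge k}\beta_l^2$ is nonincreasing. A subsequence of it tends to $f_i(x^*)$, so (a) holds. ∎

The monotone case $\theta_k\equiv0$ satisfies (A), so the results of [10] for quasiconvex objectives remain valid. We include their derivation, which is the quasi-Fejér argument of [16, 17, 10].

**Corollary 4.2.** *Assume (3.1), $\sum\beta_k^2<\infty$ and $\theta_k\equiv0$. Suppose that every $f_i$ is quasiconvex and that*
$$S=\{x\in C:F(x)\preceq F(x_k)\text{ for all }k\}$$
*is nonempty. Then $\{x_k\}$ converges to a Pareto stationary point. If every $f_i$ is pseudoconvex, the limit is weakly Pareto optimal.*

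*Proof.* Let $x\in S$ and $w=x-x_k$. Quasiconvexity gives $h(x_k,w)\le0$. Compare $\varphi_k(v_k)$ with $\varphi_k(v_k+\lambda(w-v_k))$, use the convexity of $h(x_k,\cdot)$, and let $\lambda\downarrow0$. This yields
$$\langle v_k,v_k-w\rangle\le\frac{\beta_k}{\eta_k}\big(h(x_k,w)-h(x_k,v_k)\big)\le\beta_k\|v_k\|.$$
Since $0<\gamma_k\le1$, it follows that
$$\|x_{k+1}-x\|^2-\|x_k-x\|^2\le\gamma_k\big(2\beta_k\|v_k\|-\|v_k\|^2\big)\le\beta_k^2.$$
Thus $\{x_k\}$ is bounded and has an accumulation point $\bar x$. This point lies in $S$ because $F(x_k)=C_k$ is nonincreasing. So $\|x_k-\bar x\|^2+\sum_{l\ge k}\beta_l^2$ is nonincreasing, and it tends to zero along a subsequence. Hence $x_k\to\bar x$, and $\bar x$ is Pareto stationary by Theorem 4.1.

In the pseudoconvex case, $F(z)\prec F(\bar x)$ with $z\in C$ would imply $h(\bar x,z-\bar x)<0$, contrary to stationarity. ∎

## 5. A COUNTEREXAMPLE

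This section is not needed for the proof of Theorem 4.1. It shows that (A) is necessary, already for a single objective without constraints.

**Theorem 5.1.** *Let $\sigma\in(0,1)$, let $\{\beta_k\}$ satisfy (3.1), and let $\{\theta_k\}\subseteq[0,1]$ be such that (A) fails. Then there are a bounded $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ and a point $x_0$ with the following property. Algorithm 3.1, applied to $F=f$ on $C=\mathbb R^3$, takes $\gamma_k=1$ for all $k$ and generates a sequence with an accumulation point $x^*$ at which $\nabla f(x^*)\ne0$.*

*Proof.* In this setting, $v_k=-\beta_k\nabla f(x_k)/\|\nabla f(x_k)\|$. We choose first the iterates, then the function values, and finally $f$. Put $b=\sup_k\beta_k$ and $e_1=(1,0,0)$.

*The iterates.* As (A) fails, we can successively choose indices $p_2<q_2<p_3<q_3<\cdots$ with $t_{p_2}\ge2$ and
$$t_{q_j}-t_{p_j}\ge2j,\qquad t_{p_{j+1}}-t_{q_j}\ge4j+3,\qquad\sum_{k=p_j+1}^{q_j}\frac1{Q_k}\le2^{-j}.$$
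The set $W=\bigcup_{j\ge2}\{p_j+1,\dots,q_j\}$ then satisfies $\sum_{k\in W}1/Q_k\le\frac12$.

Consider the rectangular spiral in the open upper half-plane with successive vertices
$$(-j,j),\quad(-j,1/j),\quad(j,1/j),\quad(j,j+1),\qquad j=2,3,\dots$$
It does not intersect itself. Call the side from $(-j,1/j)$ to $(j,1/j)$ its $j$th *floor*. The arc between floors $j$ and $j+1$ has length less than $4j+3$ and stays at distance at least $j$ from the origin. The arc before the first floor has length $3/2$. Hence the spiral has an injective $1$-Lipschitz parametrization $\Gamma:[0,\infty)\to\mathbb R^2$ that traverses floor $j$ at unit speed during $[t_{p_j},t_{p_j}+2j]$.

Define $x_k=(\Gamma(t_k),u_k)\in\mathbb R^3$, where $u_0=0$ and
$$u_{k+1}=u_k\pm\big(\beta_k^2-\|\Gamma(t_{k+1})-\Gamma(t_k)\|^2\big)^{1/2}.$$
We take the minus sign if $u_k\ge0$ and the plus sign otherwise. Then $|u_k|\le b$, the points $x_k$ are distinct, and $\|x_{k+1}-x_k\|=\beta_k$. Each point $(0,1/j)$ is within distance $b$ of some $\Gamma(t_k)$ with $k\ge p_j$. So $\{x_k\}$ has a bounded subsequence, and hence an accumulation point $x^*$.

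Call $k$ *regular* if $t_{p_j}<t_k<t_{k+1}\le t_{p_j}+2j$ for some $j$, and *exceptional* otherwise. For regular $k$,
$$x_{k+1}=x_k+\beta_ke_1\qquad\text{and}\qquad k,\,k+1\in W.\tag{5.1}$$
For exceptional $k$, the interval $[t_k,t_{k+1}]$ contains a time at which $\Gamma$ is not in the interior of a floor. Therefore $\|x_k\|\to\infty$ along the exceptional indices. It follows that every accumulation point is a limit of points above floors with $j\to\infty$, and so has second coordinate zero. In particular, no $x_k$ is an accumulation point.

Consequently $d_k=\inf_{l\ne k}\|x_l-x_k\|>0$. For exceptional $k$, let $B_k$ be the closed ball with center $x_k$ and radius $\min\{1,d_k/3\}$. These balls are pairwise disjoint and form a locally finite family. They contain neither $x^*$ nor any regular iterate.

*The values.* Let $g(x)=1/(1+e^{\langle e_1,x\rangle})$. Then $0<g<1$, and $\nabla g$ is everywhere a negative multiple of $e_1$ of norm at most $1$. Put $\mu_k=\|\nabla g(x_k)\|$ for regular $k$, and $\mu_k=2^{-k}$ for exceptional $k$. The index $0$ is exceptional. Starting from $y_0=c_0=6b+2$, define
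$$y_{k+1}=\begin{cases}g(x_{k+1}),&k+1\text{ regular},\\ c_k-\beta_k\mu_k,&k+1\text{ exceptional},\end{cases}\qquad c_{k+1}=c_k-\frac{c_k-y_{k+1}}{Q_{k+1}}.$$
We claim that, for all $k$,
$$b+1\le c_k\le c_0\qquad\text{and}\qquad0<y_{k+1}\le c_k-\beta_k\mu_k.\tag{5.2}$$

The bounds on $c_k$ give $c_k-\beta_k\mu_k\ge1$, and thus imply the bounds on $y_{k+1}$. Suppose that (5.2) holds for all indices $l\le k$. Then $0\le c_l-c_{l+1}\le c_0/Q_{l+1}$ for these $l$. If $l+1\notin W$, then both $l$ and $l+1$ are exceptional by (5.1), so $c_l-c_{l+1}\le b2^{-l}$. Summing over $l\le k$, we get
$$c_0\ge c_{k+1}\ge c_0-\frac{c_0}2-2b=b+1.$$
This proves (5.2) by induction.

*The function.* For exceptional $k$, take a $C^\infty$ function $\chi_k$ with values in $[0,1]$ that is supported in $B_k$ and equals $1$ near $x_k$. Define
$$f(x)=g(x)+\sum_{k\text{ exceptional}}\chi_k(x)\Big(y_k-\frac{\mu_k}{\beta_k}\langle x_{k+1}-x_k,\,x-x_k\rangle-g(x)\Big).$$
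The sum is locally finite, so $f$ is $C^\infty$. Also $-1\le f\le c_0+1$. By the construction and (5.1), for every $k$,
$$f(x_k)=y_k,\qquad\nabla f(x_k)=-\frac{\mu_k}{\beta_k}(x_{k+1}-x_k),\qquad\|\nabla f(x_k)\|=\mu_k>0.$$

If the algorithm has reached $x_k$ with $C_k=c_k$, then $v_k=x_{k+1}-x_k$. By (5.2), the unit step satisfies (3.2), and then $C_{k+1}=c_{k+1}$. So the algorithm generates exactly $\{x_k\}$. Finally, $f=g$ near $x^*$, whence $\nabla f(x^*)\ne0$. ∎

**Remark 5.1.** With $\theta_k\equiv1$ and $\beta_k=(k+1)^{-2/3}$, Theorem 5.1 contradicts [10, Theorem 4.1]. Since all the steps are unit steps, it also contradicts [10, Theorem 4.2], which makes the same assertion for the method without line search. Corollary 4.1 provides a valid replacement.

The faulty step in [10] is the passage to (4.4) in that paper. A bound on a lower limit is proved there for the whole sequence. It is then assumed to hold along the subsequence converging to the given accumulation point, which need not be true.

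## 6. CONCLUSION

For continuously differentiable objectives and step parameters satisfying (3.1), we gave a short proof that the accumulation points of Algorithm 3.1 are Pareto stationary under condition (A). This includes all choices with $\theta_{\max}<1$ and all choices with $\beta_k=O(1/k)$. For prescribed parameter sequences, (A) is also necessary for the conclusion to hold on every problem.

The iterates in our counterexample are unbounded. When $\sum\beta_k^2<\infty$, Corollary 4.1 shows that this is unavoidable for twice continuously differentiable objectives. We have not determined whether boundedness of the iterates can replace (A) for objectives that are only continuously differentiable.
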